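# Optimal Risk-Sensitive Decentralized Control with Asymmetric Delayed Information Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finite-horizon output-feedback control of a nested linear Gaussian plant by $n$ players who share measurements with asymmetric delays. We assume that of any two players at least one eventually hears the other, and that information travels at least as fast as inputs act through the plant. For two players, a unit delay and an expected quadratic cost $\mathbb E[c]$, the optimal law is known to be linear in two state estimates and the current innovations. We determine the criteria $\mathbb E[\ell(c)]$ for which a solution of this kind persists.

For the risk-averse exponential criterion, whenever a finite cost is achievable, the optimal law is unique and linear. It uses one summary statistic for each group of mutually communicating players, of dimension independent of the horizon. A convex program of size linear in the horizon computes the law to any accuracy. Conversely, let $\ell$ be nondecreasing, continuous at zero and of at most exponential growth. Unless $\ell$ is affine or a convex exponential, some two-player problem with horizon one has no linear optimal law.

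## I. Introduction

Controllers in a network act on different information, because links are slow or carry data in one direction only. The study of such problems began with static teams [2]. Witsenhausen [3] showed that linear laws can be suboptimal in dynamic teams, and Ho and Chu [4] showed that they are optimal when the information is partially nested. Linearity alone does not give a usable controller, since the data on which it acts grow with time. One also needs summary statistics and a way to compute the gains.

For the expected quadratic cost, these are known for one-step delayed sharing [5], for chains of players without delay [6], [7], and for strongly connected networks with delays [8]. Other graphs have been treated under state feedback [9] or under restrictions on the cost and noise [10]. Nayyar, Kalathil and Jain [1] considered the $(1,\infty)$ pattern, in which player 2 hears player 1 after one step and player 1 never hears player 2. Their output-feedback law combines two state estimates with a correction in the current innovations. See also [11].

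Less is known for other criteria. The centralized exponential-of-quadratic problem was solved by Jacobson [12] and Whittle [13], and is closely related to minimum-entropy $\mathcal H_\infty$ control [14]. Krainak, Speyer and Marcus [15] treated static teams, and Fan, Speyer and Jaensch [16] treated one-step delayed sharing. Lessard [17] found the minimum-entropy linear controller for two nested players without delay, in continuous time, and left the precise form of its separation structure to further work. Scherer [18], and Rösinger and Scherer [19], gave convex synthesis methods for $\mathcal H_\infty$ bounds under nested and delayed constraints. Those methods meet a norm bound but do not identify the optimizer of a stochastic criterion. Table I compares the closest results.

| Pattern | Criterion | Literature | Comments |
|---|---|---|---|
| $(0,\infty)$, chains | quadratic | [6], [7] | no delay |
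| strongly connected | quadratic | [8] | no one-way pairs |
| $(1,\infty)$, $(1,0)$ | quadratic | [1] | two players, unit delay |
| one-step sharing | exponential | [16] | no one-way pairs |
| $(0,\infty)$ | minimum entropy | [17] | two players, linear laws |
| nested, delayed | $\mathcal H_\infty$ bound | [18], [19] | suboptimal linear laws |
| nested, delayed | exponential | here | exact optimum, Assumption 1 |
| nested, delayed | $\mathbb E[\ell(c)]$ | here | characterization of $\ell$ |

*Table I: Output-feedback results for delayed and nested sharing patterns.*

In this paper, we extend the structural theorem of [1] to any number of players, to arbitrary partially nested delays along a chain of groups, and to exponential costs (Theorem 1). We then compute the risk-averse law by convex programming (Theorem 2). Finally, we show that the class of criteria cannot be enlarged (Theorem 3). Among nonconstant, nondecreasing loss functions that are continuous at zero and grow at most exponentially, the solution holds for every plant exactly when the loss is affine or a convex exponential.

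## II. The Nested Delayed Sharing Pattern

The plant is

$$
x(t+1)=Ax(t)+Bu(t)+Ew(t),\qquad y(t)=Cx(t)+Gw(t),
$$

for $t=0,\dots,N-1$, with $x(0)=E(-1)w(-1)$. The vectors $w(-1),\dots,w(N-1)$ are independent standard Gaussian. All matrices may depend on time. Correlated and singular noises are allowed, so state feedback is included. We write $n_x$ and $n_y$ for the dimensions of $x$ and $y$.

Player $j\in\{1,\dots,n\}$ measures $y_j$ and chooses $u_j$. The delay from player $i$ to player $j$ is $d_{ij}\in\{0,1,\dots,\infty\}$, where $d_{ii}=0$ and $d_{ik}\le d_{ij}+d_{jk}$. A *control law* makes each $u_j(t)$ a Borel function of

$$
\mathcal F_j(t)=\{y_i(r):\ 1\le i\le n,\ 0\le r\le t-d_{ij}\}.
$$

Sharing past inputs with the same delays adds nothing, because they can be recomputed.

**Assumption 1.**

1. For all $i,j$, at least one of $d_{ij},d_{ji}$ is finite. Thus the players split into *groups* $1,\dots,p$, with $d_{ij}<\infty$ exactly when the group of $i$ is no later than that of $j$.
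2. The state has a partition into $p$ blocks for which $A,B,C$ are block lower triangular with respect to the groups.
3. $C_j(t)A(t-1)\cdots A(r+1)B_i(r)=0$ whenever $0<t-r<d_{ij}$. Here $C_j$ consists of the rows of $y_j$, and $B_i$ of the columns of $u_i$.

Let $D\ge1$ be an integer bounding all finite delays. If $D=1$, the third condition follows from the second. Both patterns of [1] satisfy the assumption with $D=1$.

The quadratic cost is

$$
c=\sum_{t=0}^{N-1}\big(x(t)'Qx(t)+u(t)'Ru(t)\big)+x(N)'Sx(N),
$$

where $Q,S\succeq0$ and $R\succ0$. The players minimize

$$
J_\theta=\frac2\theta\log\mathbb E\big[e^{\theta c/2}\big],\qquad J_0=\mathbb E[c].
$$

They are risk-averse if $\theta>0$ and risk-seeking if $\theta<0$. The infimum over all laws is denoted by $J_\theta^*$.

### 1) Linearity of the optimal law

Stack the signals over time. Let $z$ collect the vectors $Q^{1/2}x(t)$, $R^{1/2}u(t)$ and $S^{1/2}x(N)$, so that $c=|z|^2$. Then

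$$
z=Hw+Uu,\qquad y=\eta+\mathcal Gu,\qquad \eta=Vw,
$$

for fixed matrices $H,U,\mathcal G,V$, and $U$ is injective. The *purified* version of a set of measurements is obtained by replacing $y$ with $\eta$. The next lemma is the reduction of [4].

**Lemma 1.** *Under Assumption 1, control laws generate exactly those inputs for which each $u_j(t)$ is a Borel function of the purified $\mathcal F_j(t)$. Under any law, $\mathcal F_j(t)$ and its purified version determine each other. Both correspondences preserve linearity.*

*Proof.* The difference $y_i(r)-\eta_i(r)$ is linear in those $u_l(q)$ with $q<r$ and $r-q\ge d_{li}$. If $y_i(r)\in\mathcal F_j(t)$, the triangle inequality gives $\mathcal F_l(q)\subseteq\mathcal F_j(t)$. By induction on time, these inputs can be computed from either version of $\mathcal F_j(t)$, and then added or subtracted. ∎

Linear laws are therefore given by $u=\Phi\eta$, where $\Phi$ ranges over a subspace defined by a sparsity pattern. The closed loop is $z=Tw$, with $T=H+U\Phi V$. Using the spectral norm, define

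$$
\gamma_*=\min_\Phi\|T\|,\qquad \theta_*=\gamma_*^{-2}\in(0,\infty].
$$

A linear law has finite cost exactly when $\Omega:=I-\theta T'T\succ0$. In that case

$$
J_\theta=-\theta^{-1}\log\det\Omega,
$$

which is read as $\operatorname{tr}T'T$ at $\theta=0$. If $\theta<\theta_*$, a *best linear law* exists. Indeed, for $\theta\le0$ the cost is coercive in $T$. For $\theta>0$ it tends to infinity at the boundary of its bounded, nonempty domain.

Fix a best linear law, with input $u^*$ and cost $c^*$. Let $\mathbb P^*$ have density proportional to $e^{\theta c^*/2}$ with respect to the original measure. Under $\mathbb P^*$, we have $w\sim\mathcal N(0,\Omega^{-1})$.

Put $\mu=U'Tw$, and partition it like $u$. The derivative of the cost in an admissible direction $\tilde\Phi$ is

$$
2\operatorname{tr}(\Omega^{-1}T'U\tilde\Phi V)=2\,\mathbb E^*[\mu'\tilde\Phi\eta].
$$

It vanishes, and all the variables are jointly Gaussian. Hence

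$$
\mu_j(t)\ \text{is independent of }\mathcal F_j(t)\text{ under }\mathbb P^*,\quad\text{for all }j,t. \tag{1}
$$

Let $U_j$ consist of the columns of $U$ belonging to player $j$. Let $\kappa$ be the least constant such that $\sum_j|U_jv_j|^2\le\kappa|Uv|^2$ for all $v$.

**Proposition 1.** *Suppose that Assumption 1 holds.*

*(a) If $0\le\theta<\theta_*$, a best linear law is optimal among all laws. Any law, with input $u$, satisfies*

$$
J_\theta\ge J_\theta^*+\mathbb E^*|U(u-u^*)|^2. \tag{2}
$$

*In particular, the optimal input is unique almost surely.*

*(b) If $\theta\ge\theta_*$, every law has infinite cost.*

*(c) If $\theta<0$, a best linear law is optimal among all laws provided that*

$$
(n\kappa-1)\,|\theta|\,\|T\|^2\le1. \tag{3}
$$

*For each fixed problem, (3) holds for all negative $\theta$ sufficiently close to zero.*

The proof is in the Appendix. Part (a) is essentially the static result of [15] combined with Lemma 1.

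### 2) Summary statistics

Set $y(r)=0$ for $r<0$, and define

$$
s(t)=\big(x(t),\,y(t-D+1:t-1)\big),\qquad \bar y(t)=y(t-D+1:t).
$$

The dimension of $s$ is $n_s=n_x+(D-1)n_y$. For matrices that are read off from the plant,

$$
s(t+1)=\bar As(t)+\bar Bu(t)+\bar Ew(t),\qquad \bar y(t)=\bar Cs(t)+\bar Gw(t).
$$

Let $\mathcal H_k(t)$ be the measurements of groups $1,\dots,k$ up to time $t-D$. They are known at time $t$ to every player in groups $k,\dots,p$. We use two selection matrices:

- $O_k\bar y(t)$ lists the entries that are in $\mathcal H_k(t+1)$ but not in $\mathcal H_k(t)$.
- $W_j\bar y(t)$ lists the entries of $\bar y(t)$ known to player $j$ at time $t$.

For a player $j$ in group $k$, the information $\mathcal F_j(t)$ consists of $\mathcal H_k(t)$ and $W_j\bar y(t)$. Our summary statistics are

$$
\hat s_k(t)=\mathbb E^*[s(t)\mid\mathcal H_k(t)],\qquad k=1,\dots,p,
$$

and we put $\hat s_0=0$. They are decentralized counterparts of Whittle's stress-extremizing estimate [13].

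**Theorem 1.** *Suppose that Assumption 1 holds and $\theta<\theta_*$. For every best linear law there are matrices $K_k(t),\Gamma_k(t),L_k(t),F_j(t)$ with the following property. Define*

$$
\hat u_k=\sum_{l\le k}K_l(\hat s_l-\hat s_{l-1}),\qquad
\hat w_k=\sum_{l\le k}\Gamma_l(\hat s_l-\hat s_{l-1}),\qquad
\phi_k=\bar y-\bar C\hat s_k-\bar G\hat w_k .
$$

*Then each player $j$ in group $k$ uses*

$$
u_j(t)=\big(\hat u_k(t)\big)_j+F_j(t)W_j\phi_k(t), \tag{4}
$$

*and the statistics start at $\hat s_k(0)=0$ and satisfy*

$$
\hat s_k(t+1)=\bar A\hat s_k(t)+\bar B\hat u_k(t)+\bar E\hat w_k(t)+L_k(t)O_k\phi_k(t). \tag{5}
$$

*One may take $K_1=-R^{-1}B'\Lambda\,[I\ \ 0]$ and $\Gamma_1=\theta E'\Lambda\,[I\ \ 0]$, where $P(N)=S$ and*

$$
\begin{aligned}
\Lambda(t)&=P(t+1)\big(I+(BR^{-1}B'-\theta EE')P(t+1)\big)^{-1}A,\\
P(t)&=Q+A'\Lambda(t).
\end{aligned} \tag{6}
$$

*The inverses in (6) exist. If $\theta\ge0$, this law is the unique optimum among all laws. If $\theta<0$, it is optimal among all laws whenever (3) holds.*

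The proof is in the Appendix. A player in group $k$ stores $\hat s_1,\dots,\hat s_k$ and a window of recent measurements. This is at most $kn_s+Dn_y$ numbers, whatever the horizon.

**Remark 1.** In the $(1,\infty)$ pattern, $s=x$ and the law is

$$
\begin{aligned}
u_1&=(K_1\hat s_1)_1+F_1\big(y_1-C_1\hat s_1-G_1\hat w_1\big),\\
u_2&=\big(K_1\hat s_1+K_2(\hat s_2-\hat s_1)\big)_2+F_2\big(y_2-C_2\hat s_2-G_2\hat w_2\big).
\end{aligned}
$$

At $\theta=0$, the statistics are ordinary conditional means, $\hat w_k=0$, and $K_1$ is the LQR gain. We recover the form of the output-feedback law in [1].

**Remark 2.** Splitting an input into increments of nested estimates is familiar from [6], [7]. The difficulty here is that $\mathbb P^*$ depends on the whole optimal law, and the noise is no longer white under it. The proof shows that each increment of the input and of the noise is nevertheless determined by the corresponding increment of $s(t)$.

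### 3) Computing the optimal law

We now take $\theta>0$. The following construction adapts the change of variables in [18] and the use of a static and a triangular dynamic component in [19].

Let $a(t)$ be the value of $s(t)$ under zero input, and let $b(t)$ be the part of $x(t)$ caused by the input. The vector $\sigma=(a,b)$ has dimension $m=n_s+n_x$. With $\bar\eta$ the purified version of $\bar y$,

$$
\sigma^+=\mathbf A\sigma+\mathbf Bu+\mathbf Ew,\qquad
z(t)=\mathbf C\sigma+\mathbf Du,\qquad
\bar\eta=\mathbf M\sigma+\mathbf Gw .
$$

A superscript $+$ denotes the value at time $t+1$. Here

$$
\mathbf A=\operatorname{diag}(\bar A,A),\quad
\mathbf B=\begin{bmatrix}0\\B\end{bmatrix},\quad
\mathbf E=\begin{bmatrix}\bar E\\0\end{bmatrix},\quad
\mathbf M=[\bar C\ \ 0],\quad \mathbf G=\bar G,
$$

and $\mathbf C,\mathbf D$ produce the cost signal. We let $t$ run from $-1$ to $N$, with $\sigma(-1)=0$ and a dummy noise $w(N)$. At $t=-1$ only $\mathbf E$ is nonzero, and it loads the initial state. At $t=N$ only $\mathbf C$ is nonzero, and it gives the terminal cost.

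A *nested controller* has state $\xi=(\xi_1,\dots,\xi_p)$ and equations

$$
\xi^+=A_c\xi+B_c\bar\eta,\qquad u=C_c\xi+F\bar\eta,\qquad \xi(-1)=0,
$$

subject to four restrictions:

- $A_c$ is block lower triangular.
- Block row $k$ of $B_c$ reads only $O_k\bar\eta$.
- Block column $k$ of $C_c$ drives only groups $k,\dots,p$.
- The rows of $F$ for player $j$ read only $W_j\bar\eta$.

By Lemma 1, a nested controller defines a linear law. Conversely, every linear law arises in this way, by letting $\xi_k$ store the purified $\mathcal H_k(t)$.

Let $\mathbf P=\operatorname{diag}(I,0)$ be the projection onto $a$. At each time, and for $i,j\in\{0,\dots,p\}$, we introduce the following variables:

- $m\times m$ matrices $Y_j,Z_j$ with $\mathbf PY_j=\mathbf P$, $(I-\mathbf P)Z_j=I-\mathbf P$ and $Z_j'Y_j$ symmetric. These are needed also at time $N+1$.
- A matrix $F$ with the pattern above, and a symmetric matrix $\Delta$.
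- Matrices $\mathsf L_i$ that read only $O_i\bar\eta$, with $\mathsf L_0=0$.
- Matrices $\mathsf K_j$ that drive only groups later than $j$, with $\mathsf K_p=0$.
- Matrices $\mathsf N_{ij}$, which are zero unless $i>j$.

Define block matrices by

$$
\begin{aligned}
\mathsf X_{ij}&=\mathsf X_{ji}'=Z_i'Y_j\qquad(i\le j),\\
\mathsf A_{ij}&=(Z_i^+)'\mathbf AY_j+\mathbf BF\mathbf M+\mathbf B\mathsf K_j+\mathsf L_i\mathbf M+\mathsf N_{ij},\\
\mathsf B_i&=(Z_i^+)'\mathbf E+(\mathbf BF+\mathsf L_i)\mathbf G,\\
\mathsf C_j&=\mathbf CY_j+\mathbf D(F\mathbf M+\mathsf K_j),\qquad \mathsf D=\mathbf DF\mathbf G .
\end{aligned} \tag{7}
$$

These expressions are affine in the variables. Indeed, $\mathbf A$ commutes with $\mathbf P$, so $(Z_i^+)'\mathbf AY_j=(Z_i^+)'\mathbf A\mathbf P+(I-\mathbf P)\mathbf AY_j$. Similarly, $Z_i'Y_j=Z_i'\mathbf P+(I-\mathbf P)Y_j$.

**Theorem 2.** *Suppose that Assumption 1 holds and $\theta>0$. Consider the convex program of minimizing $-\theta^{-1}\sum_{t=-1}^N\log\det\Delta(t)$ subject, for $t=-1,\dots,N$, to $\Delta\succ0$ and*

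$$
\begin{bmatrix}\mathsf X&0&\mathsf A'&\mathsf C'\\0&I&\mathsf B'&\mathsf D'\\ \mathsf A&\mathsf B&\mathsf X^+&0\\ \mathsf C&\mathsf D&0&\theta^{-1}I\end{bmatrix}\succ0,\qquad
\begin{bmatrix}I-\Delta&\mathsf B'&\mathsf D'\\ \mathsf B&\mathsf X^+&0\\ \mathsf D&0&\theta^{-1}I\end{bmatrix}\succ0. \tag{8}
$$

*The program is feasible exactly when $\theta<\theta_*$, and its infimum is then $J_\theta^*$. A feasible point of value at most $J_\theta^*+\varepsilon$ yields, by explicit formulas, a nested controller with $\dim\xi_k=m$ for each $k$. Its input satisfies*

$$
J_\theta\le J_\theta^*+\varepsilon,\qquad
\mathbb E\sum_t\big(u(t)-u^*(t)\big)'R\big(u(t)-u^*(t)\big)\le\varepsilon .
$$

The proof is in the Appendix. The program has $O(N)$ variables and constraints. Each constraint has size independent of $N$ and involves only two consecutive times.

**Remark 3.** A player in group $k$ can purify its measurements with memory independent of $N$. We have $\eta_i(r)=y_i(r)-C_ib(r)$. The player keeps the first $k$ blocks of $b(t-D)$, together with the last $O(D)$ values of $\xi_1,\dots,\xi_k$ and of its purified measurements. As in Lemma 1, these determine the remaining inputs that affect $y_i(r)$.

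## III. General Loss Functions

We next ask whether any other attitude to risk admits such a solution. Consider minimizing $\mathbb E[\ell(c)]$. Call a problem *proper* if this expectation is finite for some law.

**Theorem 3.** *Let $\ell:[0,\infty)\to\mathbb R$ be nondecreasing, nonconstant and continuous at zero. Suppose that $|\ell(c)|\le he^{hc}$ for some $h>0$. The following are equivalent.*

*(a) Either $\ell(c)=\ell_0+\ell_1c$ or $\ell(c)=\ell_0+\ell_1e^{\theta c/2}$, where $\ell_1>0$ and $\theta>0$.*

*(b) Every proper problem satisfying Assumption 1 has an optimal law of the form (4)–(5).*

*(c) Every proper two-player state-feedback problem with the $(1,\infty)$ pattern, $N=1$ and $Q,R,S\succ0$ has a linear optimal law.*

The proof is in the Appendix. No convexity or smoothness of $\ell$ is assumed. For example, linear optimality fails for the moments $\mathbb E[c^q]$ with $q>0$, $q\ne1$, and for the tail probabilities $\mathbb P(c>c_0)$ with $c_0>0$.

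There are two obstructions. The first involves only one active player and forces $\ell$ to have constant absolute risk aversion, in the sense of Pratt [20]. This leaves the risk-seeking exponentials. For these, a single player always has a linear optimal law, as (3) shows with $n=\kappa=1$. The second obstruction needs two players. Its construction borrows an idea from guessing games [21].

**Proposition 2.** *For every $\theta<0$ and every $M_0>0$, there is a problem as in Theorem 3(c) in which every linear law has $J_\theta\ge J_\theta^*+M_0$.*

*Proof.* By scaling $Q,R,S$, it suffices to take $\theta=-2$, so that $J_\theta=-\log\mathbb E[e^{-c}]$. Let $\alpha\in\mathbb R^2$ and $\beta\in\mathbb R$ be independent standard Gaussian. Take $u_1\in\mathbb R$, $u_2\in\mathbb R^2$ and

$$
x_1(0)=(\alpha,0),\quad x_2(0)=(\beta,0),\quad x_1(1)=(\alpha,u_1),\quad x_2(1)=(\beta,u_2).
$$

Player 1 sees $\alpha$ and player 2 sees $\beta$. For a positive integer $M$, take $Q=R=I$ and choose $S\succeq I$ so that

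$$
c=2\big(|\alpha|^2+\beta^2+|u|^2\big)+M^4(u_1-\beta)^2+M^2|u_2-\alpha|^2 .
$$

Under a linear law, $u_2$ lies on a fixed line in $\mathbb R^2$. For a standard Gaussian scalar $g$, any constant $v$ and any $q>0$, we have $\mathbb E[e^{-q^2(g-v)^2}]\le1/(\sqrt2\,q)$. Apply this first to $\beta$, conditionally on $\alpha$, and then to the component of $\alpha$ normal to the line. The result is

$$
\mathbb E[e^{-c}]\le\tfrac12M^{-3}.
$$

Now divide $[0,1]^2$ into $M^2$ equal squares and $[0,1]$ into $M^2$ equal intervals. Pair the squares with the intervals. Player 1 outputs the midpoint of the interval paired with the square containing $\alpha$. Player 2 outputs the center of the square paired with the interval containing $\beta$. A player whose observation lies outside these sets outputs zero.

The event that $\alpha$ and $\beta$ lie in paired cells has probability at least $(2\pi e)^{-3/2}M^{-2}$. On this event $c\le13$. Hence this law has

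$$
\mathbb E[e^{-c}]\ge e^{-13}(2\pi e)^{-3/2}M^{-2}.
$$

The gap in $J_\theta$ is therefore at least $\log M$ minus an absolute constant. ∎

## IV. Future Work

Our results concern a finite horizon and a chain of groups. We have not treated infinite horizons or pairs of players who never hear each other. Only $K_1$ and $\Gamma_1$ are given by an explicit recursion, and it would be useful to replace the program of Theorem 2 by a convergent Riccati iteration. In the risk-seeking case, the optimal law is not determined here when (3) fails.

## Appendix: Proofs of Theorems and Lemmas

### Proof of Proposition 1

Take any law and put $\delta=u-u^*$, with both inputs regarded as functions of $w$. By Lemma 1, $\delta_j(t)$ is a function of the purified $\mathcal F_j(t)$. We have

$$
c-c^*=2\mu'\delta+|U\delta|^2,\qquad
\frac{\mathbb E[e^{\theta c/2}]}{\mathbb E[e^{\theta c^*/2}]}=\mathbb E^*\big[e^{\theta(c-c^*)/2}\big]. \tag{9}
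$$

*(a)* If $\mathbb E^*|\delta|^2<\infty$, then (1) gives $\mathbb E^*[c-c^*]=\mathbb E^*|U\delta|^2$. Otherwise both sides are infinite, because $c-c^*\ge\frac12|U\delta|^2-2c^*$. This proves (2) for $\theta=0$. For $\theta>0$, apply Jensen's inequality in (9). Uniqueness follows because $U$ is injective and $\mathbb P^*$ is equivalent to the original measure.

*(b)* For a fixed law, $J_\theta$ is nondecreasing in $\theta$. By (a), for every $\theta'\in(0,\theta_*)$,

$$
J_\theta\ge J_{\theta'}^*\ge-\frac1{\theta'}\log(1-\theta'\gamma_*^2).
$$

Let $\theta'\uparrow\theta_*$.

*(c)* Write $\vartheta=-\theta$. Let $\mu_j$ and $\delta_j$ be stacked over time, and let $\Sigma_j$ be the $\mathbb P^*$-covariance of $\vartheta\mu_j$. Then

$$
\Sigma_j=\vartheta^2U_j'T\Omega^{-1}T'U_j\preceq\vartheta\,\frac{\vartheta\|T\|^2}{1+\vartheta\|T\|^2}\,U_j'U_j .
$$

Thus (3) implies $n\sum_j\delta_j'\Sigma_j\delta_j\le\vartheta|U\delta|^2$. By Hölder's inequality, the ratio in (9) is at most

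$$
\prod_{j=1}^n\Big(\mathbb E^*\exp\big(-n\vartheta\mu_j'\delta_j-\tfrac{n^2}2\delta_j'\Sigma_j\delta_j\big)\Big)^{1/n}. \tag{10}
$$

We show that each factor equals one. Orthogonalize $n\vartheta\mu_j$ backward in time. This gives $n\vartheta\mu_j=\Xi e$, where $\Xi$ is block upper triangular, the $e(t)$ are independent, and $e(t)$ is linear in $\mu_j(t:N-1)$. Put $\tilde\delta=\Xi'\delta_j$, so that $\tilde\delta(t)$ is a function of $\mathcal F_j(t)$. The exponent in (10) becomes

$$
-\sum_t\Big(e(t)'\tilde\delta(t)+\tfrac12\tilde\delta(t)'\operatorname{Cov}^*(e(t))\,\tilde\delta(t)\Big).
$$

Since $\mathcal F_j(t)$ increases with $t$, (1) and joint Gaussianity show that $e(t)$ is independent of $(\mathcal F_j(t),e(0:t-1))$. Integrating out the terms from last to first gives one. The ratio in (9) is thus at most one, which proves optimality because $\theta<0$.

Finally, comparison with the optimal risk-neutral law gives

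$$
\log(1+\vartheta\|T\|^2)\le\log\det(I+\vartheta T'T)\le\vartheta J_0^*.
$$

Hence (3) holds for small $\vartheta$. ∎

### Proof of Theorem 1

We begin with a uniqueness lemma.

**Lemma 2.** *Suppose that $I-\theta T'T\succ0$. If $\zeta=T\nu+Uv$ satisfies $\zeta'Uv=0$ and $|\nu|^2=\theta\zeta'T\nu$, then $\nu=0$ and $v=0$.*

*Proof.* We have $|\zeta|^2=\zeta'T\nu$. Thus $|\zeta|\le|T\nu|$ and $|\nu|^2=\theta|\zeta|^2$. If $\theta\le0$, then $\nu=0$. If $\theta>0$, then $|\nu|^2\le\theta|T\nu|^2$, which again forces $\nu=0$. It follows that $\zeta=0$, and so $v=0$. ∎

Fix a best linear law. Every closed-loop signal is linear in $w$. We write, for example, $u[\omega]$ for the input produced by the noise sequence $\omega$.

*Step 1: Decomposition of the noise.* Fix $t$. Let $\mathcal N_k$ be the subspace of noise sequences on which $\mathcal H_k(t)$ vanishes, and let $\mathcal N_0$ be the whole space. Let $\Pi_k$ be the projection with kernel $\mathcal N_k$ that is orthogonal for the inner product defined by $\Omega$. Since $w\sim\mathcal N(0,\Omega^{-1})$ under $\mathbb P^*$,

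$$
\mathbb E^*[w\mid\mathcal H_k(t)]=\Pi_kw .
$$

The range $\mathcal W_k$ of $\Pi_k-\Pi_{k-1}$ is the $\Omega$-orthogonal complement of $\mathcal N_k$ in $\mathcal N_{k-1}$. Every $\omega\in\mathcal W_k$ has three properties.

(i) Along $\omega$, the measurements of groups before $k$ vanish up to time $t-D$. This says that $\omega\in\mathcal N_{k-1}$.

(ii) We have $\mu_j(r)[\omega]=0$ whenever $r\ge t$ and $j$ is in group $k$ or later. Indeed, $\mathcal H_k(t)\subseteq\mathcal F_j(r)$. By (1), $\mu_j(r)[\Pi_kw]=0$ for all $w$, and $\Pi_k\omega=\omega$.

(iii) We have $\nu'\omega=\theta(T\nu)'T\omega$ for every noise sequence $\nu$ supported on times $t$ and later. Indeed, such a sequence lies in $\mathcal N_k$ by causality.

*Step 2: The vector $s(t)$ determines the input and noise on $\mathcal W_k$.* Suppose that $\omega\in\mathcal W_k$ and $s(t)[\omega]=0$. Write $\omega=\omega^-+\nu$, where $\omega^-$ is supported before time $t$ and $\nu$ from time $t$ on.

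Along $\omega^-$ we have $x(t)=0$. By (i) and the definition of $s(t)$, all measurements of groups before $k$ vanish before time $t$. No noise enters from time $t$ on. The plant is triangular and these groups see only their own or earlier groups' measurements. By induction, their states, measurements and inputs vanish from time $t$ on.

Let $v$ equal $u[\omega^-]$ from time $t$ on, and zero before. Then $v$ is supported on groups $k$ and later. The part of $T\omega$ from time $t$ on is

$$
\zeta=T\nu+Uv .
$$

Property (ii) gives $\zeta'Uv=\mu[\omega]'v=0$. Property (iii) gives $|\nu|^2=\theta\zeta'T\nu$. By Lemma 2, $\nu=0$ and $v=0$. In particular, $\omega(t)=0$ and $u(t)[\omega]=0$.

Consequently there are matrices $K_k(t)$ and $\Gamma_k(t)$ such that

$$
u(t)[\omega]=K_k(t)\,s(t)[\omega],\qquad \omega(t)=\Gamma_k(t)\,s(t)[\omega]
$$

for all $\omega\in\mathcal W_k$. Apply this with index $l$ to $\omega=(\Pi_l-\Pi_{l-1})w$, for which $s(t)[\omega]=\hat s_l(t)-\hat s_{l-1}(t)$. Summing over $l\le k$ gives

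$$
\mathbb E^*[u(t)\mid\mathcal H_k(t)]=\hat u_k(t),\qquad
\mathbb E^*[w(t)\mid\mathcal H_k(t)]=\hat w_k(t). \tag{11}
$$

*Step 3: The law and the estimator.* By (11),

$$
\phi_k(t)=\bar y(t)-\mathbb E^*[\bar y(t)\mid\mathcal H_k(t)].
$$

For $j$ in group $k$, the input $u_j(t)$ is the sum of a term $F_j(t)W_j\bar y(t)$ and a linear function of $\mathcal H_k(t)$. Subtracting its conditional mean proves (4).

The set $\mathcal H_k(t+1)$ adds $O_k\bar y(t)$ to $\mathcal H_k(t)$. Gaussian conditioning therefore gives

$$
\hat s_k(t+1)=\mathbb E^*[s(t+1)\mid\mathcal H_k(t)]+L_k(t)O_k\phi_k(t)
$$

for some $L_k(t)$. With (11), this is (5). Since $\mathcal H_k(0)$ is empty, $\hat s_k(0)=0$.

*Step 4: The first gains.* Along any trajectory, define $\lambda(N)=Sx(N)$ and $\lambda(r)=Qx(r)+A'\lambda(r+1)$. Then

$$
(U'z)(r)=Ru(r)+B'\lambda(r+1),\qquad (H'z)(r)=E'\lambda(r+1).
$$

Let $\omega\in\mathcal W_1$. By (ii), $U'z$ vanishes from time $t$ on. In (iii), we may therefore replace $T\nu=H\nu+Uu[\nu]$ by $H\nu$. Thus, for $r\ge t$,

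$$
u(r)=-R^{-1}B'\lambda(r+1),\qquad \omega(r)=\theta E'\lambda(r+1). \tag{12}
$$

If the inverses in (6) exist, backward induction gives $\lambda(r)=P(r)x(r)$ and $\lambda(r+1)=\Lambda(r)x(r)$. This yields the stated $K_1$ and $\Gamma_1$.

Suppose that an inverse fails to exist, and let $r$ be the latest such time. Take $x(r)=0$ and let $x(r+1)$ be a nonzero vector in the kernel of the singular matrix. Continuing with the later steps of (6) gives a trajectory that satisfies (12) from time $r$ on. Its noise $\nu$ and input $\tilde u$ are supported on those times.

Lemma 2 applies with $v=\tilde u-u[\nu]$ and gives $\nu=0$ and $\tilde u=0$. Then $x(r+1)=0$, a contradiction.

The assertions about optimality follow from Proposition 1. ∎

### Proof of Theorem 2

*Step 1: The cost of a fixed controller.* With $\chi=(\sigma,\xi)$, a nested controller gives $\chi^+=\mathcal A\chi+\mathcal Bw$ and $z(t)=\mathcal C\chi+\mathcal Dw$, where

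$$
\mathcal A=\begin{bmatrix}\mathbf A+\mathbf BF\mathbf M&\mathbf BC_c\\B_c\mathbf M&A_c\end{bmatrix},\qquad
\mathcal B=\begin{bmatrix}\mathbf E+\mathbf BF\mathbf G\\B_c\mathbf G\end{bmatrix},
$$

$$
\mathcal C=[\mathbf C+\mathbf DF\mathbf M\ \ \ \mathbf DC_c],\qquad \mathcal D=\mathbf DF\mathbf G .
$$

For matrices $\mathcal X(t)\succ0$, put

$$
q_t(\chi,w)=(\chi^+)'\mathcal X^+\chi^++\theta|z(t)|^2-|w|^2,\qquad
\Omega_t=I-\mathcal B'\mathcal X^+\mathcal B-\theta\mathcal D'\mathcal D .
$$

Consider the conditions

$$
q_t(\chi,w)<\chi'\mathcal X\chi\quad\text{for }(\chi,w)\ne0,\qquad 0\prec\Delta\prec\Omega_t. \tag{13}
$$

By Schur complements, they are the constraints of the program with $(\mathsf X,\mathsf A,\mathsf B,\mathsf C,\mathsf D)$ replaced by $(\mathcal X,\mathcal X^+\mathcal A,\mathcal X^+\mathcal B,\mathcal C,\mathcal D)$.

For fixed $\chi$ and $\Omega_t\succ0$, Gaussian integration gives

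$$
\mathbb E\exp\tfrac12\big((\chi^+)'\mathcal X^+\chi^++\theta|z(t)|^2\big)
=(\det\Omega_t)^{-1/2}\exp\big(\tfrac12\max_wq_t(\chi,w)\big).
$$

If $\Omega_t$ is not positive definite, the integral diverges for every $\chi$. Since $\chi(-1)=0$, backward induction shows that (13) implies

$$
J_\theta\le-\theta^{-1}\sum_t\log\det\Delta(t).
$$

Conversely, suppose that the controller has finite cost. Define $\mathcal X(N+1)=\epsilon I$ and

$$
\chi'\mathcal X(t)\chi=\epsilon|\chi|^2+\max_wq_t(\chi,w).
$$

At $\epsilon=0$, the integration formula shows that every $\Omega_t$ is positive definite and that $J_\theta=-\theta^{-1}\sum_t\log\det\Omega_t$. For small $\epsilon>0$, continuity gives (13) with $\Delta=(1-\epsilon)\Omega_t$. The resulting bound tends to $J_\theta$ as $\epsilon\downarrow0$.

*Step 2: From a controller to a feasible point.* Take a nested controller and a solution of (13). By padding the controller state before applying Step 1, we may assume that $\dim\xi_k\ge m$ for every $k$.

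For $j=0,\dots,p$, define matrices with $m$ columns,

$$
\mathcal Y_j=\begin{bmatrix}Y_j\\ \hat Y_j\end{bmatrix},\qquad
\mathcal Z_j=\begin{bmatrix}Z_j\\ \hat Z_j\end{bmatrix}=\mathcal X\mathcal Y_j,
$$

by two requirements:

- The rows of $\mathcal Y_j$ indexed by $a,\xi_1,\dots,\xi_j$ agree with those of $\left[\begin{smallmatrix}I_m\\0\end{smallmatrix}\right]$.
- The rows of $\mathcal Z_j$ indexed by $b,\xi_{j+1},\dots,\xi_p$ agree with those of the same matrix.

There is a unique solution, because the principal submatrices of $\mathcal X$ are invertible. Put

$$
\mathsf K_j=C_c\hat Y_j,\qquad \mathsf L_i=(\hat Z_i^+)'B_c,\qquad \mathsf N_{ij}=(\hat Z_i^+)'A_c\hat Y_j. \tag{14}
$$

The matrix $\hat Y_j$ is supported on blocks later than $j$, and $\hat Z_i$ on blocks up to $i$. Hence all the variables have the required patterns, and $\hat Z_i'\hat Y_j=0$ for $i\le j$.

Let $\mathcal Y=[\mathcal Y_0\ \cdots\ \mathcal Y_p]$ and $\mathcal Z=\mathcal X\mathcal Y$. Using $(Z_i^+)'\mathbf B=\mathbf B$ and $\mathbf MY_j=\mathbf M$, multiplication gives

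$$
\mathcal Y'\mathcal X\mathcal Y=\mathsf X,\qquad
(\mathcal Z^+)'\mathcal A\mathcal Y=\mathsf A,\qquad
(\mathcal Z^+)'\mathcal B=\mathsf B,\qquad
\mathcal C\mathcal Y=\mathsf C. \tag{15}
$$

If $\mathcal Y$ has full column rank at every time, congruence turns (13) into (8), with the same $\Delta$.

Full rank can be arranged by a small perturbation. Let $\mathcal X^\circ$ be the matrix of the form

$$
|\sigma|^2+\sum_k|\xi_k-\iota_k\sigma|^2,
$$

where each $\iota_k$ is an isometric embedding. For this matrix, $Y_j=\mathbf P+(I-\mathbf P)/(j+1)$. Block $k$ of $\hat Y_j$ is $\iota_kY_j$ if $k>j$, and zero otherwise. Reading the block rows in the order $\xi_1,\dots,\xi_p,\sigma$ shows that $\mathcal Y$ has full column rank.

Along the segment $(1-\tau)\mathcal X+\tau\mathcal X^\circ$, the function $\det(\mathcal Y'\mathcal Y)$ is rational in $\tau$ and nonzero at $\tau=1$. It is therefore nonzero for all sufficiently small $\tau>0$. The strict inequalities (13) persist for such $\tau$.

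*Step 3: From a feasible point to a controller.* Take $\dim\xi_k=m$. Set $\hat Z_0=0$, and let $\hat Z_i$ be the $i$th block column of $I_{pm}$ for $i\ge1$. Define block $i$ of $\hat Y_j$ to be $\mathsf X_{ij}-Z_i'Y_j$ if $i>j$, and zero otherwise.

Then $\mathcal Z'\mathcal Y=\mathsf X\succ0$. Both factors are square, so both are invertible. Since $\hat Y_p=0$, the block lower triangular matrix $\hat Y=[\hat Y_0\ \cdots\ \hat Y_{p-1}]$ is invertible as well. Define

$$
A_c=[\mathsf N_{ij}]_{1\le i\le p,\ 0\le j<p}\,\hat Y^{-1},\qquad
B_c=\begin{bmatrix}\mathsf L_1\\ \vdots\\ \mathsf L_p\end{bmatrix},\qquad
C_c=[\mathsf K_0\ \cdots\ \mathsf K_{p-1}]\,\hat Y^{-1}.
$$

Products of block lower triangular matrices are block lower triangular. These matrices and $F$ therefore form a nested controller, and (14) holds.

Put $\mathcal X=\mathcal Z\mathcal Y^{-1}=(\mathcal Y^{-1})'\mathsf X\mathcal Y^{-1}\succ0$. Then (15) holds, and congruence turns (8) into (13). By Step 1, the cost of this controller is at most the value of the feasible point.

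Every linear law has a nested realization. Steps 1–3 thus show that the infimum of the program equals the infimum of $J_\theta$ over linear laws. Proposition 1 gives the assertions about feasibility and $J_\theta^*$.

For the last estimate, $\delta=u-u^*$ is linear in $w$ and $\Omega^{-1}\succeq I$. By (2),

$$
\mathbb E\sum_t\delta(t)'R\delta(t)\le\mathbb E|U\delta|^2\le\mathbb E^*|U\delta|^2\le\varepsilon. \qquad ∎
$$

### Proof of Theorem 3

If (a) holds, minimizing $\mathbb E[\ell(c)]$ is the same as minimizing $J_\theta$ for some $\theta\ge0$. Properness gives $\theta<\theta_*$ by Proposition 1(b), so Theorem 1 gives (b). Clearly (b) implies (c). We now assume (c) and prove (a).

*Step 1: Smoothing the loss.* Put $\epsilon=1/(8h)$ and $\tau=2\epsilon$. Let $g\sim\mathcal N(0,\epsilon I_6)$, and define

$$
\psi(r)=\mathbb E[\ell(r+|g|^2)],\qquad r\ge0 .
$$

The variable $|g|^2$ is a sum of three independent exponential variables of mean $\tau$. Hence $\psi=\mathcal T^3\ell$, where

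$$
(\mathcal Tf)(r)=\tau^{-1}\int_r^\infty f(q)\,e^{-(q-r)/\tau}\,dq .
$$

This operator preserves monotonicity and, since $h\tau<1$, growth of order $e^{hr}$. It satisfies

$$
f=\mathcal Tf-\tau(\mathcal Tf)' \tag{16}
$$

at every continuity point of $f$. It follows that $\psi$ is twice continuously differentiable, and that $\psi,\psi',\psi''$ are all $O(e^{hr})$.

The function $\ell$ is nonconstant on $(0,\infty)$. By (16), so is the nondecreasing function $\mathcal T^2\ell$. Therefore

$$
\psi'(0)=\tau^{-1}\big(\mathcal T^3\ell(0)-\mathcal T^2\ell(0)\big)>0 .
$$

*Step 2: A family of problems.* Let $\alpha,\beta\sim\mathcal N(0,\epsilon)$ and $v\sim\mathcal N(0,\epsilon_1)$, where $0<\epsilon_1\le\epsilon$. Take these variables and $g$ to be independent. Let

$$
x_1(0)=(\alpha,\beta,0),\qquad x_1(1)=(\alpha+u_1+v,\ 0,\ g),\qquad x_2(0)=x_2(1)=0,
$$

and let $Q,R,S$ be identity matrices. Here $v$ and $g$ are process noise, and player 1 observes $(\alpha,\beta)$. Every linear law has $u_2=0$. With $u_2=0$, the conditional expected loss of the action $u_1=u$ is

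$$
f(\alpha,\beta,u)=\mathbb E_v\,\psi\big(\alpha^2+\beta^2+u^2+(\alpha+u+v)^2\big).
$$

The choice of $\epsilon$ makes the zero law have finite expected loss, so the problem is proper. It also justifies differentiating $f$ twice under the expectation.

By (c), some law $u_1=k\alpha+k_0\beta$ is optimal. Its action must minimize $f(\alpha,\beta,\cdot)$ for almost every $(\alpha,\beta)$. Otherwise, switching to a fixed rational action on a set of positive measure would lower the expected loss. By continuity, it minimizes $f(\alpha,\beta,\cdot)$ for every $(\alpha,\beta)$.

For $u\ne0$ and small $\beta$,

$$
f(0,\beta,u)>\mathbb E_v\,\psi\big(\beta^2+(u+v)^2\big)\ge f(0,\beta,0).
$$

The first inequality holds because $\psi$ is nondecreasing and is strictly increasing near zero. The second holds because $(u+v)^2$ stochastically dominates $v^2$. Thus $k_0=0$.

*Step 3: A differential equation.* We now have $\partial_uf(\alpha,\beta,k\alpha)=0$ for all $\alpha,\beta$. Differentiate this identity in $\alpha$ at $\alpha=0$, and put $r=\beta^2$. We obtain

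$$
(1+2k)\,\mathbb E[\psi'(r+v^2)]+2(1+k)\,\mathbb E[v^2\psi''(r+v^2)]=0,\qquad r\ge0 .
$$

The two coefficients do not depend on $r$ and cannot both vanish. Write $v=\sqrt{\epsilon_1}\,g_0$, with $g_0$ standard Gaussian. For each $\epsilon_1$, the vectors

$$
\big(\mathbb E[\psi'(r+\epsilon_1g_0^2)],\ \ \mathbb E[g_0^2\psi''(r+\epsilon_1g_0^2)]\big),\qquad r\ge0,
$$

lie on one line through the origin. The determinant of the vectors at $0$ and at $r$ is therefore zero. Letting $\epsilon_1\downarrow0$, dominated convergence gives

$$
\psi'(0)\,\psi''(r)=\psi''(0)\,\psi'(r).
$$

Thus $\psi''=\rho\psi'$, where $\rho=\psi''(0)/\psi'(0)$. So $\psi$ lies in the span of $1$ and $r$ if $\rho=0$, and in the span of $1$ and $e^{\rho r}$ otherwise.

Applying (16) three times shows that $\ell$ agrees almost everywhere with a function in the same span. By monotonicity and continuity at zero, they agree everywhere.

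If $\rho<0$, minimizing $\mathbb E[\ell(c)]$ is the same as minimizing $J_{2\rho}$, and every problem is proper. Proposition 2 then contradicts (c). Hence $\rho\ge0$. Since $\ell$ is nondecreasing and nonconstant, (a) follows. ∎
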